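# A Short Proof that Local Stein Discrepancies Match Conditional Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the main theorem of Wang, Zeng and Liu (2018) on Stein discrepancies with local kernels. The theorem expresses the discrepancy through conditional scores, and shows that it vanishes exactly when every node has the correct distribution given its Markov blanket. We evaluate the Stein operator only on the kernel sections $k_i(\cdot,y)$, where its expectation follows from the product rule. Conditional matching is then a chain of three equivalences, and the score formula is a norm computation without derivatives. The proof uses neither the Stein kernel nor the reproducing property for derivatives, and adds no boundedness or moment assumption.

## 1. Introduction

Continuous graphical models describe a high dimensional distribution through interactions among a few variables at a time. Stein variational gradient descent (SVGD) (Liu & Wang, 2016) approximates such a distribution with particles, but its kernel couples all the coordinates. Wang et al. (2018) and, independently, Zhuo et al. (2018) removed this coupling by giving each node a kernel that sees only the node and its Markov blanket. The main result of Wang et al., their Theorem 3, identifies what the modified algorithm approximates: its Stein discrepancy is zero exactly when all the local conditional distributions agree with those of the target.

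The published proof takes a detour. It first finds the optimal velocity field, and then applies the Stein operator to that field, producing a second order *Stein kernel*. It next removes both Stein operators with two uses of Stein's identity. Only then does it decide when the discrepancy is zero.

In this paper we avoid the detour, using the fact that a bounded linear functional on a reproducing kernel Hilbert space (RKHS) is determined by its values on the kernel sections. This simplifies the argument in two ways: *i*) the Stein operator and Stein's identity are each applied once, to the functions for which the identity is assumed; *ii*) conditional matching is obtained without finding the optimal field or the value of the discrepancy.

The ingredients are known, and our contribution is the shorter route. Rewriting a Stein expectation as a score difference is due to Ley & Swan (2013); see Lemma 2.3 of Liu et al. (2016). The closest earlier arguments concern global kernels. Chwialkowski et al. (2016, Theorem 2.2) pass from a vanishing witness function to a vanishing score difference. Barp et al. (2024) reduce separation to whether the kernel detects the distribution $q\nabla\log p-\nabla q$, of which our $g_i$ is the local version. Our norm computation adapts the usual Riesz construction of kernel means (Gretton et al., 2012). It reproves a fact known from Carmeli et al. (2006) and Simon-Gabriel & Schölkopf (2018).

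## 2. Background

We recall the setting of Wang et al. (2018). Throughout, $p$ and $q$ are positive differentiable densities on $\mathbb R^d$, $[d]=\{1,\dots,d\}$, and $\partial_i$ is the partial derivative in $x_i$.

**Stein Discrepancy.** The coordinate-wise Stein operators of $p$ and $q$ are
$$
\mathcal P_i f=s_if+\partial_i f,\quad\text{with } s_i=\partial_i\log p,
\qquad\qquad
\mathcal Q_i f=\frac{\partial_i(qf)}{q}.
$$
Let $\mathcal H_i$ be the RKHS of a positive definite kernel $k_i$. Its *sections* $k_i(\cdot,y)$ span a dense subspace, and $\langle f,k_i(\cdot,y)\rangle=f(y)$. With $L_i(f)=\mathbb E_q[\mathcal P_if]$, the Stein discrepancy is
$$
\mathbb S(q\,\|\,p)=\max\Big\{\sum_i L_i(f_i)\ :\ \sum_i\|f_i\|_{\mathcal H_i}^2\le1\Big\}.\tag{1}
$$
Writing a maximum presupposes that each $L_i$ is bounded; Appendix C checks that this is automatic. By the Cauchy–Schwarz inequality in $\mathbb R^d$,
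$$
\mathbb S(q\,\|\,p)^2=\sum_i\|L_i\|^2.\tag{2}
$$
As in the original theorem, *Stein's identity* is assumed for the sections only:
$$
\mathbb E_q[\mathcal Q_i\,k_i(\cdot,y)]=0\qquad\text{for all } y \text{ and all } i\in[d].\tag{3}
$$

**Local Kernels.** Let $\mathcal N_i$ be the Markov blanket of node $i$ under $p$, and let $\mathcal C_i=\mathcal N_i\cup\{i\}$. By the Markov property, $s_i=\partial_i\log p(x_i\mid x_{\mathcal N_i})$ depends only on $x_{\mathcal C_i}$. A kernel is *local* if $k_i(x,x')=k_i(x_{\mathcal C_i},x'_{\mathcal C_i})$, in which case $\mathcal H_i$ consists of functions of $x_{\mathcal C_i}$. It is *strictly integrally positive definite* on its domain if
$$
\iint g(x)\,k_i(x,y)\,g(y)\,dx\,dy>0\qquad\text{for all nonzero } g\in L^2(\mathbb R^{\mathcal C_i}).\tag{4}
$$

**Conventions.** We take the expressions in the theorem to be defined, in the following sense. Kernels are Borel measurable. For $f\in\mathcal H_i$, the derivative $\partial_if$ exists and $\mathcal P_if$ is $q$-integrable. The conditional density $q(x_i\mid x_{\mathcal N_i})$ is differentiable in $x_i$. Statements about conditional densities hold for almost every $x_{\mathcal N_i}$, and an expectation is said to exist when it converges absolutely.

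## 3. Stein Discrepancy for Graphical Models

Let $q_i$ be the marginal density of $x_{\mathcal C_i}$ under $q$. Define two functions on $\mathbb R^{\mathcal C_i}$:
$$
\delta_i=\partial_i\log\frac{p(x_i\mid x_{\mathcal N_i})}{q(x_i\mid x_{\mathcal N_i})},
\qquad\qquad
g_i=q_i\delta_i=s_iq_i-\partial_iq_i .
$$
The last equality holds because $q_i$ and $q(x_i\mid x_{\mathcal N_i})$ differ by a factor free of $x_i$. Section 3.1 computes $L_i$ on the sections, and Section 3.2 deduces the main theorem.

### 3.1 Stein Operator on Kernel Sections

For a function $f$ of $x_{\mathcal C_i}$, the product rule reads
$$
q_i\,\mathcal P_if=g_if+\partial_i(q_if).\tag{5}
$$
When $f$ is a section, Stein's identity makes the last term integrate to zero, which gives the following result.

**Theorem 1.** *Let $k_i$ be a local kernel satisfying (3). For every $y$, the function $g_i\,k_i(\cdot,y)$ is integrable, and*
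$$
L_i\big(k_i(\cdot,y)\big)=\int g_i(x)\,k_i(x,y)\,dx.\tag{6}
$$

From here on, we need to know only that $L_i$ is bounded and satisfies (6).

### 3.2 Conditional Matching with Local Kernels

We can now state the main theorem, with both of its assertions.

**Theorem 2** (Theorem 3 of Wang et al., 2018). *Let $p$ have Markov blankets $\mathcal N_i$, and let $k_1,\dots,k_d$ be local kernels satisfying (3).*

*i) Whenever the expectations on the right exist,*
$$
\mathbb S(q\,\|\,p)^2=\sum_{i=1}^d\mathbb E_{x,x'\sim q}\big[\delta_i(x_{\mathcal C_i})\,k_i(x_{\mathcal C_i},x'_{\mathcal C_i})\,\delta_i(x'_{\mathcal C_i})\big].\tag{7}
$$

*ii) If every $g_i$ is square integrable and every $k_i$ satisfies (4), then*
$$
\mathbb S(q\,\|\,p)=0\quad\text{iff}\quad q(x_i\mid x_{\mathcal N_i})=p(x_i\mid x_{\mathcal N_i})\ \text{ for all } i\in[d].
$$

Part *ii*) does not depend on part *i*). For each node, its proof is the chain
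$$
L_i=0
\iff \int g_i\,k_i(\cdot,y)=0\ \ \forall y
\iff g_i=0\ \text{a.e.}
\iff q(x_i\mid x_{\mathcal N_i})=p(x_i\mid x_{\mathcal N_i}).\tag{8}
$$
The three links use, in order, the density of the sections, condition (4), and the normalization of conditional densities. Part *i*) says that a bounded functional satisfying (6) has squared norm $\iint g_ik_ig_i$.

Two results that precede the theorem in the original paper now follow as by-products.

- *Optimal velocity field.* The Riesz representer of $L_i$ takes the value $L_i(k_i(\cdot,y))=\mathbb E_q[\mathcal P_ik_i(\cdot,y)]$ at $y$. This is the graphical SVGD direction.
- *Global kernels.* We use only that $s_i$ depends on $x_{\mathcal C_i}$, so we may take $\mathcal C_i=[d]$. In the setting of *ii*), a zero discrepancy then makes $q/p$ constant on almost every line parallel to an axis, and by continuity on every such line. Hence $q=p$, without the appeal to the results of Brook and Besag made in the original.

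## 4. Comparison with Existing Proofs

The original proof is already brief on the page, partly because it exchanges derivatives, expectations and inner products formally. We therefore compare the steps that each proof has to justify.

| Step | Wang et al. (2018) | Chwialkowski et al. (2016), global kernel | This paper |
|---|---|---|---|
| Show that the derivative of $k_i(x,\cdot)$ in $x_i$ lies in $\mathcal H_i$ and reproduces derivatives | yes | yes | no |
| Integrate the feature $\mathcal P_ik_i(x,\cdot)$ in $\mathcal H_i$ | yes | yes | no |
| Form the second order Stein kernel | yes | yes | no |
| Find the optimal field before the zero set | yes | yes | no |
| Apply Stein's identity | twice | once | once |

One exchange of a derivative and an integral remains in our proof: the passage from (3) to Stein's identity for the marginal $q_i$. The original proof also uses the marginal identity, without deriving it. We derive it in Appendix A.

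Zhuo et al. (2018) reach conditional matching from a decomposition of the KL divergence, and cite Liu et al. (2016) and Chwialkowski et al. (2016) for the separation step. Barp et al. (2024) develop a much broader separation theory, using Pettis integrals and the RKHS of the Stein kernel. The arguments of Chwialkowski et al. (2016), Barp et al. (2019) and, for conditional models, Matteucci & Kalinke (2026) work with Bochner integrable Stein features. The following example shows that this assumption would lose cases of Theorem 2.

**Toy Example with Heavy Tails.** Take $d=1$, $k(x,y)=e^{-(x-y)^2}$, and
$$
q(x)=\frac1{\pi(1+x^2)},\qquad p(x)\propto q(x)\,e^{\sin(x^2)}.
$$
Then $g(x)=2x\cos(x^2)\,q(x)$ and $sq=g+q'$ both lie in $L^2\setminus L^1$. Functions in the Gaussian RKHS lie in $L^2$ together with their derivatives, so $\mathcal Pf$ is $q$-integrable. Condition (3) holds by decay at infinity, (4) holds by Plancherel's theorem, and $\iint|g|\,k\,|g|\le\sqrt\pi\,\|g\|_2^2$. Both parts of Theorem 2 therefore apply. However, the Stein feature has norm $\sqrt{s(x)^2+2}$, whose expectation under $q$ is infinite.

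## 5. Conclusion

The local kernel theorem follows from one product rule, applied on the kernel sections. The Stein kernel remains useful for estimating the discrepancy from samples, but it is not needed for the score formula or for conditional matching.

## A. Proof of Theorem 1

We use the fundamental theorem of calculus in the following form (Rudin, 1987, Theorem 7.21): if $h$ is differentiable at every point of $[a,b]$ and $h'$ is integrable there, then $h(b)-h(a)=\int_a^bh'$.

*Proof.* Let $f=k_i(\cdot,y)$. Write $x=(t,z,w)$, where $t=x_i$, $z=x_{\mathcal N_i}$, and $w$ collects any remaining coordinates. Condition (3) says that $\partial_i(qf)$ is integrable on $\mathbb R^d$ with integral zero.

Apply the fundamental theorem in $t$, and integrate over $w$ using Fubini's theorem. For almost every $z$, this gives
$$
(q_if)(b,z)-(q_if)(0,z)=\int_0^b\!\!\int\partial_i(qf)\,dw\,dt\qquad\text{for all } b.
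$$
Differentiating in $b$ shows that $\partial_i(q_if)=\int\partial_i(qf)\,dw$ almost everywhere. Thus $\partial_i(q_if)$ is also integrable with integral zero.

Since $\mathcal P_if$ depends only on $x_{\mathcal C_i}$, the left side of (5) is integrable with integral $L_i(f)$. By (5), so is $g_if$. ∎

## B. Proof of Theorem 2

*Proof of ii).* By (2), the discrepancy vanishes exactly when every $L_i$ does. It remains to check the three links of (8).

1. A bounded functional is zero exactly when it vanishes on the sections, and (6) gives its values there.
2. If $\int g_i\,k_i(\cdot,y)=0$ for all $y$, multiply by $g_i(y)$ and integrate to get $\iint g_ik_ig_i=0$. By (4), $g_i=0$ almost everywhere. The converse is immediate.
3. Since $q_i>0$, the equation $g_i=0$ says that $\log[p(x_i\mid x_{\mathcal N_i})/q(x_i\mid x_{\mathcal N_i})]$ has zero derivative in $x_i$ almost everywhere. By the fundamental theorem, this means that the ratio is constant in $x_i$. Both densities integrate to one, so the ratio is constant exactly when they are equal. ∎

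*Proof of i).* Fix $i$ and drop it from $k,\mathcal H,L,\delta,g$. The corresponding term of (7) is the absolutely convergent integral $\iint gkg$. By (2), it suffices to show that this equals $\|L\|^2$.

Partition $\mathbb R^{\mathcal C_i}$, up to a null set, into
$$
B_m=\big\{x:\ m\le|\delta(x)|\sqrt{k(x,x)}<m+1\big\},\qquad m=0,1,2,\dots
$$
Since $|f(x)|\le\|f\|\sqrt{k(x,x)}$ and $g=q_i\delta$, the functional $f\mapsto\int_{B_m}gf$ on $\mathcal H$ has norm at most $m+1$. Let $v_m$ be its Riesz representer. Evaluating first on a section and then on $v_l$ gives
$$
v_m(y)=\int_{B_m}g\,k(\cdot,y),\qquad\qquad
\langle v_m,v_l\rangle=\iint_{B_m\times B_l}gkg .
$$
Hence $\sum_{m,l}|\langle v_m,v_l\rangle|<\infty$. The series $v=\sum_mv_m$ is therefore Cauchy in $\mathcal H$, and $\|v\|^2=\iint gkg$. By Theorem 1,
$$
\langle v,k(\cdot,y)\rangle=\sum_mv_m(y)=\int g\,k(\cdot,y)=L\big(k(\cdot,y)\big).
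$$
The bounded functionals $L$ and $\langle v,\cdot\rangle$ agree on the sections, so they are equal. Thus $\|L\|^2=\|v\|^2=\iint gkg$. ∎

## C. Existence of the Maximum in (1)

This appendix is needed only if (1) is read as a supremum that might be infinite. The argument is a standard use of the closed graph theorem; compare Carmeli et al. (2006).

For fixed $x$, the functional $f\mapsto\mathcal P_if(x)$ is a pointwise limit of a sequence of bounded functionals, obtained by replacing $\partial_i$ with difference quotients. It is bounded by the Banach–Steinhaus theorem. Consequently, if $f_n\to f$ in $\mathcal H_i$ and $\mathcal P_if_n\to h$ in $L^1(q)$, then $h=\mathcal P_if$ almost everywhere. The map $\mathcal P_i:\mathcal H_i\to L^1(q)$ thus has a closed graph and is bounded. Hence each $L_i$ is bounded, and the supremum is attained by the Riesz representation theorem. ∎
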